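# Energy minimization for object detection by a point process sampler with a fixed temperature field

Claude

*Autonomous unpublished manuscript*

**Abstract:** Objects are often detected in an image by minimizing the energy of a marked point process with simulated annealing. We ask how many iterations per unit volume bring the expected energy within $\varepsilon$ per unit volume of the minimum, in dimension $d\ge2$. The energies considered have finite range, bounded or hard core interactions, and a bounded number of objects per cell. The minimum is taken at a resolution polynomial in $\varepsilon$.

We build a local sampler that is never cooled. Objects fade in and out, and each place has its own temperature and update rate, neither of which depends on the image. With $O(\log(1/\varepsilon))$ distinct temperatures, $\exp(O(\varepsilon^{-(d-1)}\log^4(1/\varepsilon)))$ iterations per unit volume suffice, for every initial state and every image size. Under the randomized Gap Exponential Time Hypothesis, no algorithm achieves a smaller power of $1/\varepsilon$.

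In contrast, there are energies on which annealing from a uniform reference law needs $\exp(\Omega(\varepsilon^{-d}\log(1/\varepsilon)))$ iterations, for every deterministic non-increasing schedule and all kernels that modify a bounded number of objects. In the plane, $p$ temperatures give the power $1+1/p$, so two temperatures already improve on the worst case of cooling.

**Key-words:** point process sampler, simulated annealing, gradual birth or death, temperature field, nested dissection, relative entropy

## Introduction

Ortner, Descombes and Zerubia [20] enrich the sampler of Geyer and Møller [10] with non-uniform births, birth or death in a neighborhood, and pre-explorative moves. Their purpose is to make simulated annealing find good configurations of objects sooner. They prove geometric ergodicity at a fixed temperature, and they close by asking how the reference measure affects the result. This leaves open how fast a local sampler can minimize such an energy, and how the fastest one should be built.

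Four lines of earlier work are relevant:

- **Asymptotic theory.** Logarithmic cooling converges to the minimum [12], also for marked point processes [23].
- **Finite time guarantees.** These are known for particular problems, such as matchings [21], spanning trees [9] and independent sets [5, 16]. Lower bounds for annealing are also proved in [5].
- **Separator algorithms.** Dynamic programming along separators [4, 15] reaches the power $d-1$ of $1/\varepsilon$. Marx [18] showed that this is essentially optimal in the plane, under a complexity hypothesis.
- **Several temperatures.** Kato, Berthod and Zerubia [14] give higher temperatures to the coarse levels of a hierarchical random field, cool all levels, and prove asymptotic convergence. Systems with several heat baths and separated time scales are studied in physics [2, 6]. Alberici, Macris and Mingione [1] prove convergence for a diffusion with two baths.

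We show that a time-homogeneous chain of local accept or reject moves reaches the power $d-1$, and that cooling does not. To our knowledge, no such sampler was known. In the plane, with a resolution polynomial in $\varepsilon$, the results are as follows.

| Method | Logarithm of the iterations per unit area, worst case | |
|---|---|---|
| cooling from a uniform reference law, any local kernels | at least $c\,\varepsilon^{-2}\log(1/\varepsilon)$ | Proposition 1 |
| $p$ fixed temperatures | at most $Cp^3\varepsilon^{-1-1/p}\log(1/\varepsilon)$ | Theorems 1, 2 |
| $\lceil\log_2(1/\varepsilon)\rceil$ fixed temperatures | at most $C\varepsilon^{-1}\log^4(1/\varepsilon)$ | Theorems 1, 2 |
| any algorithm, under Gap-ETH | not $o(\varepsilon^{-1})$ | Proposition 2 |

Theorems 1 and 2 are the contribution of this report. The two lower bounds adapt classical arguments and are included for comparison. These are worst case results, and the parameters used in the proofs are far too conservative for practice.

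## 1 Notations

| | |
|---|---|
| $K=[0,\ell)^d$ | image domain, cut into $\lvert K\rvert=\ell^d$ unit cells ($d\ge2$) |
| $S=K\times M$ | space of objects, $M$ being the space of marks |
| $\nu$, $\nu_i$ | reference intensity, and its normalized restriction to cell $i$ |
| $U$ | energy |
| $n$, $q$ | number of slots, number of objects available to a slot |
| $\omega_s=(u_s,a_s)$ | object and opacity in slot $s$ |
| $\delta=1/N$ | opacity step |
| $T_k$, $\gamma_k$ | temperature and update rate of layer $k$, for $0\le k<p$ |
| $\mathrm{Ent}_\eta(g)$ | $\eta(g\log g)-\eta(g)\log\eta(g)$ |
| $\mathrm{KL}$ | relative entropy |
| $c$, $C$ | positive constants depending only on $d$ and on $m$ or $\kappa$ below |

## 2 Point process framework

### 2.1 Energy and resolution

The measure $\nu$ has no atoms and gives each cell a finite positive mass. Two cells *touch* if their closures meet.

**Condition 1.** *The energy of a configuration is $U(\mathbf x)=\sum_{\emptyset\ne\mathbf y\subset\mathbf x}\varphi(\mathbf y)$, where:*

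1. *$\varphi$ is measurable, with values in $[-1,1]\cup\{+\infty\}$,*
2. *$\varphi(\mathbf y)=0$ unless the cells occupied by $\mathbf y$ touch pairwise,*
3. *$\varphi(\mathbf y)=+\infty$ if $\mathbf y$ consists of $m+1$ objects of one cell.*

The potential $\varphi$ contains both the prior and the data term. It may be attractive or repulsive, and need not be translation invariant.

A sampler cannot find objects that $\nu$ almost never proposes, so we fix a resolution $\theta\in(0,1]$. A real number $E$ is *attainable* if there are sets $V_1,\dots,V_r\subset S$, with $r\ge0$, such that:

- each $V_j$ lies in one cell $i$, and $\nu_i(V_j)\ge\theta$,
- $U(\{v_1,\dots,v_r\})\le E$ for all distinct $v_1\in V_1,\dots,v_r\in V_r$.

Let $U_\theta$ be the infimum of the attainable numbers.

For example, let $M$ be a box and $\nu$ the Lebesgue measure. Suppose that item 3 is the only hard constraint, and that $U$ is uniformly Lipschitz in each object within its cell. Small boxes around the objects of a near minimizer then give $U_\theta\le\inf U+O(\theta^{1/\dim S})|K|$. In this case $\theta$ can be taken polynomial in $\varepsilon$.

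### 2.2 Slots

We work with a finite model, to which Section 5.6 reduces the point process. A *slot model* is a graph whose $n$ vertices are called slots, with a dictionary of $q$ objects for each slot. A *filling* $x$ gives each slot one object of its dictionary, or leaves it empty.

**Condition 2.** *The energy $U(x)$ is a sum of real terms, each depending on the slots of one clique of the graph. Moreover, $|U(x)-U(y)|\le1$ when $x$ and $y$ differ in one slot.*

In a *grid model*, each cell of $K$ carries $m$ slots, and two slots are adjacent when their cells touch.

## 3 Basic sampler and cooling

### 3.1 Description

Let $\lambda$ be a product law on fillings under which the objects of any one dictionary are equally likely. With one slot per cell, an example is a Poisson process with uniform intensity on the dictionaries, conditioned to have at most one object per cell.

**Algorithm A.** *Fix temperatures $\tau_1\ge\tau_2\ge\dots>0$ and Markov kernels $P_i$ such that $P_i$ leaves $e^{-U/\tau_i}\lambda$ invariant. Draw $X_0$ from $\lambda$, and then $X_i$ from $P_i(X_{i-1},\cdot)$.*

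This covers annealing with any kernels built in Green's framework [11], including those of [20]. The kernels may depend on $U$ in any way.

### 3.2 A limit shared by all kernels

Let $\varepsilon\le1/32$ and $\ell=\lceil1/\varepsilon\rceil$. Take one slot per cell, so that $n=\ell^d$, and take $q=n^2$. One object of each dictionary is distinguished. Let $Z(x)\subset\mathbb Z^d$ be the set of cells holding their distinguished object, and let $\partial Z$ be its edge boundary in $\mathbb Z^d$. Put

$$U(x)=\frac{|\partial Z(x)|}{4d}-4\varepsilon|Z(x)|,\qquad z_*=(8\varepsilon)^{-d}.\tag{1}$$

Each distinguished object costs $\frac12-4\varepsilon$, and each aligned pair of neighbors gains $\frac1{2d}$. Condition 2 holds. The obstacle in this example is the classical one of nucleation [19].

**Proposition 1.** *Apply Algorithm A to the energy (1), with kernels that modify at most $z_*/2$ slots per step. With probability at least $1-2/n$, we have $U(X_i)\ge\min U+3\varepsilon n$ for all $i\le n^{z_*/4}$.*

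**Proof.** The filling made of all the distinguished objects shows that $\min U\le-3\varepsilon n$. The isoperimetric inequality $|\partial Z|\ge2d|Z|^{1-1/d}$ gives $U\ge0$ on $\{|Z|\le z_*\}$. It is therefore enough to show that the chain stays in $G=\{|Z|\le z_*/2\}$. Union bounds give

$$\lambda(Z\ne\emptyset)\le1/n,\qquad\lambda(G^c)\le n^{-z_*/2}.$$

Put $\mu_0=\lambda$ and $\mu_i=e^{-U/\tau_i}\lambda$. These measures are non-increasing in $i$ on $\{|Z|\le z_*\}$, and they all equal $\lambda$ on $\{Z=\emptyset\}$. Let $\xi_0$ be the restriction of $\lambda$ to $G$, and let $\xi_i$ be the restriction to $G$ of $\min(\xi_{i-1},\mu_i)P_i$. By induction, $\xi_i\le\mu_i$, and the mass of $\xi_i$ is at most $\mathbb P(X_0,\dots,X_i\in G)$.

Taking the minimum at step $i$ removes a mass of at most $(\mu_{i-1}-\mu_i)(G)$. These losses telescope. Together with the initial loss $\lambda(G^c)$, they total at most $\lambda(Z\ne\emptyset)$.

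The measure $\min(\xi_{i-1},\mu_i)P_i$ is bounded by $\mu_i$ and is carried by $\{|Z|\le z_*\}$, where $\mu_i\le\lambda$. Restricting it to $G$ thus removes at most $\lambda(G^c)$. Hence $\xi_i$ has mass at least $1-1/n-i\,n^{-z_*/2}$, which proves the claim. ∎

### 3.3 Objectives of this work

Since $n^{z_*/4}\ge\exp(c\,\varepsilon^{-d}\log(1/\varepsilon))$, no choice of local kernels brings Algorithm A below the power $d$.

The reason is that a single temperature has two tasks. It must be at most of order $\varepsilon$, so that entropy does not hide an energy gain of $\varepsilon$ per cell. It must also allow an interface of length scale $1/\varepsilon$ to form, at a cost $\varepsilon^{-(d-1)}$. We give these tasks to different slots. Most slots will be cold and fast, and a sparse family of separators will be hot and slow.

## 4 Proposal kernels

### 4.1 Gradual birth or death

A slot now holds a pair $\omega_s=(u_s,a_s)$, where $u_s$ belongs to its dictionary and $a_s\in\{0,\delta,\dots,1\}$ is an *opacity*. Fractional particles of this kind are used in molecular simulation [22].

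To *round* a state $\omega$ is to keep each $u_s$ with probability $a_s$, independently, and to empty the other slots. Let $\bar U(\omega)$ be the mean energy of the rounded filling.

The proposal kernel $Q_s$ acts on slot $s$ as follows:

- with probability $\frac12$, replace $a_s$ by $\min(a_s+\delta,1)$,
- with probability $\frac12$, replace $a_s$ by $a_s-\delta$ if $a_s>0$, and redraw $u_s$ uniformly if $a_s=0$.

This kernel is symmetric. By Condition 2, $\bar U$ is a sum of clique terms. It changes by at most $1$ when one slot is changed arbitrarily, and by at most $\delta$ under a proposal. In a grid model, this last change is computed from a bounded number of terms.

**Comment.** Opacities alone do not help on the example (1). The proof of Proposition 1 applies unchanged to $\bar U$, with $\lambda$ uniform and $Z$ the set of slots whose object $u_s$ is distinguished.

### 4.2 Dissection of the image

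Suppose that each slot has a *rank* in $\{0,\dots,J\}$. A *$j$-box* is a connected component of the set of slots of rank at most $j$.

**Condition 3.** *There is a constant $\kappa\ge1$ such that, for every $J\ge1$, ranks can be chosen with the following properties:*

1. *for $j\le J$, at most $\kappa2^{-j}n$ slots have rank at least $j$,*
2. *for $j<J$, each $j$-box has at most $\kappa2^{jd}$ slots, of which at most $w_j=\kappa2^{j(d-1)}$ have rank $j$.*

**Grid models.** Index the cells by $\{1,\dots,\ell\}^d$. The rank of the slots of a cell is the largest $j\le J$ such that $2^j$ divides one of its coordinates. At most $d2^{-j}n$ slots have rank at least $j$. A $j$-box is a rectangular block with sides less than $2^{j+1}$, and its cells of rank $j$ lie on at most $d$ hyperplanes. Condition 3 holds with $\kappa=md2^d$.

**Planar graphs.** From a planar graph on $v$ vertices one can remove $O(v/\sqrt r)$ vertices so that all remaining components have at most $r$ vertices [15]. For $j=J,J-1,\dots,1$, apply this to each current component with $r=4^j$, and give rank $j$ to the removed vertices. Give rank $0$ to the others. Condition 3 holds with $d=2$ and an absolute constant $\kappa$.

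## 5 Sampler with a temperature field

### 5.1 Algorithm

Fix an accuracy $\varepsilon\in(0,\frac12]$ and a number of temperatures $p\ge1$. Put

$$\sigma_k=\sum_{i=0}^{k-1}(d-1)^i,\qquad\boxed{\chi_p=d-1+\frac1{\sigma_p}}$$

Thus $\chi_1=d$ and $\chi_p\le d-1+1/p$, with equality in the plane. Put also

$$J=\lceil\log_2(4\kappa/\varepsilon)\rceil,\qquad\Lambda=\log(8q/\varepsilon),\qquad j_k=\lceil J(1-\sigma_{p-k}/\sigma_p)\rceil,$$

so that $0=j_0\le j_1\le\dots\le j_p=J$.

For $0\le k<p$, *layer $k$* consists of the slots whose rank lies in $[j_k,j_{k+1})$. It may be empty. Slots of rank $J$ belong to no layer and are kept at opacity $0$. The remaining parameters are

$$T_k=\frac{\varepsilon\,2^{j_k}}{4\kappa p\Lambda},\qquad N=\big\lceil\exp(C_0\,p^2\Lambda\,\varepsilon^{-\chi_p})\big\rceil,\qquad\gamma_k=N^{-4k},\tag{2}$$

where $C_0$ is a large constant depending only on $d$ and $\kappa$. None of them depends on $U$.

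**Algorithm B.** *Each slot of layer $k$ has an independent Poisson clock of rate $\gamma_k$. When the clock of such a slot $s$ rings in state $\omega$:*

1. *draw $\omega'$ from $Q_s(\omega,\cdot)$,*
2. *compute $R=\exp\big(-(\bar U(\omega')-\bar U(\omega))/T_k\big)$,*
3. *accept $\omega'$ with Barker's probability $R/(1+R)$.*

*At time $t$, round the current state and return the resulting filling $x_t$.*

The number of iterations up to time $t$ is a Poisson variable with mean at most $nt$. The moves of different layers are reversible for different laws, so the chain is in general not reversible.

### 5.2 Properties

**Theorem 1.** *Assume Conditions 2 and 3. For every initial state of the layers and every $t\ge N^{4p}$, Algorithm B satisfies*

$$\mathbb E\,U(x_t)\le\min U+\varepsilon n.$$

*At $t=N^{4p}$, the mean number of iterations is at most*

$$n\exp\big(Cp^3\,\varepsilon^{-\chi_p}\log(8q/\varepsilon)\big).$$

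*For $p=\lceil\log_2(1/\varepsilon)\rceil$, it is at most $n\exp\big(C\varepsilon^{-(d-1)}\log^3(1/\varepsilon)\log(8q/\varepsilon)\big)$.*

**Theorem 2.** *Assume Condition 1, and let $\varepsilon\in(0,\frac12]$, $\theta\in(0,1]$ and $p\ge1$. Run Algorithm B on dictionaries drawn from $\nu$, then delete conflicting objects, as specified in Section 5.6. The resulting configuration satisfies*

$$\mathbb E\,U(\mathbf x)\le U_\theta+\varepsilon|K|,$$

*and the mean number of iterations is at most $|K|\exp\big(Cp^3\varepsilon^{-\chi_p}\log(2/(\varepsilon\theta))\big)$.*

The proof of Theorem 1 has three parts. We define a law $\pi$ of low mean energy. We then show that each layer relaxes quickly under $\pi$. Finally, we prove that the chain comes close to $\pi$, although $\pi$ need not be its invariant law.

### 5.3 Proof: the target distribution

Write $\omega_k$ for the state of layer $k$, and $\omega_{>k}$, $\omega_{\ge k}$ for the states of the corresponding groups of layers. Let $\lambda_k$ be the uniform law of $\omega_k$. Define $F_0=\bar U$ and

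$$F_{k+1}(\omega_{>k})=-T_k\log\sum_{\omega_k}\lambda_k(\omega_k)\,e^{-F_k(\omega_{\ge k})/T_k},$$

$$\pi_k(\omega_k\mid\omega_{>k})=\lambda_k(\omega_k)\,e^{-(F_k-F_{k+1})/T_k},\qquad\pi=\prod_{k<p}\pi_k.$$

This is the multibath measure of [2, 6]. For a proposal $\omega\to\omega'$ at a slot of layer at least $k$, write $\Delta_k=F_k(\omega')-F_k(\omega)$. Put $\beta=1/T_0$. Then $\beta\ge1$, and $1/T_k\le\beta$ for all $k$.

**Lemma 1.**

*(a) $F_k$ changes by at most $1$ when one slot is changed, and $|\Delta_k|\le\delta$.*

*(b) Let $0\le j<J$ with $j+1\ge j_k$, and fix the slots of rank greater than $j$. Then $F_k$ is a constant plus a sum of functions, each depending on the slots of one $j$-box.*

*(c) For a proposal at a slot of layer greater than $k$, we have $|\pi_k(\Delta_k\mid\omega_{>k})-\Delta_{k+1}|\le\beta\delta^2/2$.*

**Proof.** The map $F\mapsto-T\log\lambda_k(e^{-F/T})$ does not increase uniform distances. This gives (a) by induction.

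A clique meets at most one $j$-box, so $\bar U$ has the form stated in (b). The slots summed over in forming $F_k$ have rank at most $j$. Each of these sums factorizes over the $j$-boxes, which proves (b).

For (c), the definitions give $\Delta_{k+1}=-T_k\log\pi_k(e^{-\Delta_k/T_k}\mid\omega_{>k})$. Since $|\Delta_k|\le\delta$, Jensen's inequality and Hoeffding's lemma give

$$0\le\pi_k(\Delta_k\mid\omega_{>k})-\Delta_{k+1}\le\delta^2/(2T_k).\qquad∎$$

**Lemma 2.** *We have $\pi(\bar U)\le\min U+\frac34\varepsilon n$.*

**Proof.** For each $\omega_{>k}$,

$$F_{k+1}-\pi_k(F_k\mid\omega_{>k})=T_k\,\mathrm{KL}\big(\pi_k(\cdot\mid\omega_{>k})\,\|\,\lambda_k\big)\ge0.$$

Hence $\pi(\bar U)\le F_p$, where $F_p$ is a constant.

Let $x^*$ minimize $U$. For a slot $s$ of rank less than $J$, let $G_s$ be the set $\{a_s\le\varepsilon/4\}$ if $s$ is empty in $x^*$, and the set $\{u_s=x_s^*,\ a_s\ge1-\varepsilon/4\}$ otherwise. Its uniform probability is at least $\varepsilon/(8q)=e^{-\Lambda}$.

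At most $\varepsilon n/4$ slots have rank $J$. So the rounding of a state in $G=\prod G_s$ differs from $x^*$ in at most $\varepsilon n/2$ slots on average, and $\max_GF_0\le\min U+\varepsilon n/2$.

Layer $k$ has at most $\kappa2^{-j_k}n$ slots. Restricting the sum that defines $F_{k+1}$ to the sets $G_s$ gives

$$\max_GF_{k+1}\le\max_GF_k+T_k\Lambda\kappa2^{-j_k}n=\max_GF_k+\frac{\varepsilon n}{4p}.$$

Summing over $k$ ends the proof. ∎

### 5.4 Proof: relaxation of one layer

Let $\eta$ be a law on the states of some set of slots. We say that $\eta$ satisfies $\mathrm{LS}(L)$ if, for all $g\ge0$,

$$\mathrm{Ent}_\eta(g)\le L\sum_s\sum_{\omega,\omega'}\eta(\omega)\,Q_s(\omega,\omega')\Big(\sqrt{g(\omega')}-\sqrt{g(\omega)}\Big)^2.$$

We use three standard facts.

- A product of laws satisfying $\mathrm{LS}(L)$ satisfies $\mathrm{LS}(L)$, by subadditivity of entropy.
- If $\eta$ satisfies $\mathrm{LS}(L)$ and $|h|\le a$, the law proportional to $e^h\eta$ satisfies $\mathrm{LS}(e^{2a}L)$. This is the Holley–Stroock argument [13]. It applies because $\mathrm{Ent}_\eta(g)=\inf_{z>0}\eta(g\log(g/z)-g+z)$, with a non-negative integrand.
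- For the uniform law on $r\ge4$ points, $\mathrm{Ent}(f^2)\le2\log r\cdot\mathrm{Var}(f)$ [7, Theorem A.1].

Put

$$W=\max_{k<p}\frac{2\kappa\,2^{(d-1)j_{k+1}}}{T_k},\qquad\Gamma=16\log(2qN)\,e^W.$$

**Lemma 3.** *Every law $\pi_k(\cdot\mid\omega_{>k})$ satisfies $\mathrm{LS}(\Gamma N^2)$. Moreover, $W\le Cp\Lambda\varepsilon^{-\chi_p}$.*

**Proof.** Consider first one slot with its uniform law, and a function $f(u,a)$. For $1\le i\le N$, let $e_i$ be the average over $u$ of $(f(u,i\delta)-f(u,(i-1)\delta))^2$. Let $e_0$ be the average over $u,u'$ of $(f(u,0)-f(u',0))^2$.

The variance of $f$ is at most the average of $(f(u,a)-f(u',0))^2$. By Cauchy–Schwarz, this is at most $(N+1)\sum_{i=0}^Ne_i$. The mean square increment of $f$ under $Q_s$ is at least $\sum_{i=0}^Ne_i/(2(N+1))$. The third fact then gives $\mathrm{LS}(L_0)$ with $L_0=16N^2\log(2qN)$.

Now let $j_k\le j<j_{k+1}$. Fix a $j$-box and the slots of rank greater than $j$. By Lemma 1(b), the weight $e^{-F_k/T_k}$ defines a law on the slots of layer $k$ in this box. We claim that it satisfies

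$$\mathrm{LS}\Big(L_0\exp\Big(\frac2{T_k}\sum_{i=j_k}^jw_i\Big)\Big).$$

In the argument of $F_k$, replace the rank $j$ slots of the box by fixed values. By Lemma 1(a), this changes $F_k$ by at most $w_j$. The modified law is a product. Its factors are uniform laws on the slots of rank $j$ and, if $j>j_k$, laws of the same kind on $(j-1)$-boxes. The first two facts prove the claim by induction on $j$.

If $j_k<j_{k+1}$, the law $\pi_k(\cdot\mid\omega_{>k})$ is a product of such laws with $j=j_{k+1}-1$. Otherwise the layer is empty. Since $\sum_{i<j_{k+1}}w_i\le\kappa2^{(d-1)j_{k+1}}$, the first assertion follows.

Finally, the identity $\sigma_{p-k}=1+(d-1)\sigma_{p-k-1}$ gives

$$(d-1)j_{k+1}-j_k\le d-1+J(\chi_p-1).$$

Together with $2^J\le8\kappa/\varepsilon$ and (2), this bounds $W$. ∎

### 5.5 Proof: convergence of the chain

**Size of the parameters.** Put $b=\kappa2^{Jd}$ and $A=24\,\Gamma\,b\,p^3\beta^4$. Lemma 3 and (2) give, for $C_0\ge1$,

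$$\log(A+2)\le Cp\Lambda\varepsilon^{-\chi_p}+\log\log N,$$

where $C$ does not depend on $C_0$. Also $p\log\log N\le2p\sqrt{\log N}\le\frac12\log N$ as soon as $\log N\ge16p^2$. We can therefore fix $C_0$ so that

$$(A+2)^p\le N,\qquad N\ge16/\varepsilon^2.\tag{3}$$

In particular, $\beta\delta\le\frac12$.

**Reduction to one box.** By Lemma 1(b), $\bar U$ splits into a sum, and $\pi$ into a product, over the $(J-1)$-boxes. The chain evolves independently in these boxes. We now restrict all notation to one of them, which has at most $b$ slots.

Let $\rho$ be the law of the chain at time $t>0$. It is positive, by irreducibility. As in the two-bath analysis of [1], we split the relative entropy by conditioning:

$$g_k=\frac{\rho(\omega_k\mid\omega_{>k})}{\pi_k(\omega_k\mid\omega_{>k})},\qquad H_k=\mathbb E_\rho\log g_k\ge0,\qquad\mathrm{KL}(\rho\,\|\,\pi)=\sum_{k<p}H_k.$$

**Lemma 4.** *Put $E_k=\delta^2+\sum_{i<k}H_i$. For all $t>0$ and $k<p$,*

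$$\boxed{\frac{dH_k}{dt}\le-\frac{\gamma_k\delta^2}{6\Gamma}\,\big(H_k-A\,E_k\big)}\tag{4}$$

It is essential that the error be linear in $E_k$. A square root loss at each layer would multiply $\log N$ by $2^p$, and would cancel the gain when $p$ is close to $\log_2(1/\varepsilon)$.

**Proof.** Write $g=g_k(\omega)$, $g'=g_k(\omega')$ and $\psi(z)=1/(1+e^z)$. The marginals of $\rho$ keep total mass one, so $\mathbb E_\rho\,\partial_t\log g_k=0$. Hence $dH_k/dt$ is the sum, over layers $i$ and slots $s$ of layer $i$, of $\gamma_iI_s$, where

$$I_s=\mathbb E_\rho\sum_{\omega'}Q_s(\omega,\omega')\,\psi(\Delta_0/T_i)\log\frac{g'}g.$$

*Faster slots.* If $i<k$, then $g'=g$ and $I_s=0$.

*Slower slots.* If $i>k$, bound $\psi\log(g'/g)$ by $g'/g$. For fixed $\omega_{>k}$ and $\omega'_{>k}$, Lemma 1(a) gives

$$\sum_{\omega_k}\rho(\omega_k\mid\omega_{>k})\frac{g'}g=\sum_{\omega_k}\rho(\omega_k\mid\omega'_{>k})\,\frac{\pi_k(\omega_k\mid\omega_{>k})}{\pi_k(\omega_k\mid\omega'_{>k})}\le e^{2\beta\delta}\le3.$$

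Since $\gamma_i\le\gamma_k\delta^4$, these slots contribute at most $3b\gamma_k\delta^4$ in total.

*Slots of layer $k$.* Fix $\omega_{\ge k}$ and the proposed value $\omega'_s$. We compare the mean acceptance probability with the one associated to $F_k$:

$$\bar\alpha=\mathbb E_\rho[\psi(\Delta_0/T_k)\mid\omega_{\ge k}],\qquad\alpha=\psi(\Delta_k/T_k)\ge\tfrac13,\qquad\zeta=\bar\alpha/\alpha-1.$$

The weight

$$r=\rho(\omega_{>k})\,\pi_k(\omega_k\mid\omega_{>k})\,Q_s(\omega,\omega')\,\alpha$$

is symmetric in the pair $(\omega_{\ge k},\omega'_{\ge k})$. Sum over these pairs and use $\log z\le2(\sqrt z-1)$:

$$\begin{aligned}
I_s&=\sum r(1+\zeta)\,g\log(g'/g)\\
&\le2\sum r(1+\zeta)\sqrt g\,(\sqrt{g'}-\sqrt g)\\
&=-\sum r(\sqrt{g'}-\sqrt g)^2+2\sum r\,\zeta\sqrt g\,(\sqrt{g'}-\sqrt g)\\
&\le-\frac12\sum r(\sqrt{g'}-\sqrt g)^2+2\sum r\,\zeta^2g.
\end{aligned}\tag{5}$$

By Lemma 3 and $\alpha\ge\frac13$, the first term of (5), summed over the slots of layer $k$, is at most $-\delta^2H_k/(6\Gamma)$. The second term is at most $6\,\mathbb E_\rho\max_{\omega'_s}(\bar\alpha-\alpha)^2$, the maximum being taken over the possible proposals.

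To bound it, let $v_i(\omega_{>i})$ be the $\ell^1$ distance between the laws $\rho(\cdot\mid\omega_{>i})$ and $\pi_i(\cdot\mid\omega_{>i})$ of $\omega_i$. Pinsker's inequality gives $\mathbb E_\rho v_i^2\le2H_i$. For $i<k$, Lemma 1(a) and (c) give

$$\big|\mathbb E_\rho[\Delta_i\mid\omega_{>i}]-\Delta_{i+1}\big|\le\delta v_i+\beta\delta^2/2.$$

Take the conditional expectation given $\omega_{\ge k}$ and sum over $i<k$. The sum telescopes:

$$\big|\mathbb E_\rho[\Delta_0\mid\omega_{\ge k}]-\Delta_k\big|\le\delta\sum_{i<k}\mathbb E_\rho[v_i\mid\omega_{\ge k}]+k\beta\delta^2/2.$$

Because births and deaths are gradual, $\psi$ is only evaluated near $0$, where it is almost affine: $|\psi(z)-\frac12+\frac z4|\le|z|^3/48$. Therefore, uniformly in the proposal,

$$|\bar\alpha-\alpha|\le\frac{\beta\delta}4\Big(\sum_{i<k}\mathbb E_\rho[v_i\mid\omega_{\ge k}]+p\beta\delta\Big).$$

The bracket has at most $p$ terms. By the Cauchy–Schwarz and Jensen inequalities, the second term of (5) is at most

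$$\frac{6\beta^2\delta^2}{16}\,p\,\Big(2\sum_{i<k}H_i+p^2\beta^2\delta^2\Big)\le p^3\beta^4\delta^2E_k.$$

Adding the three kinds of slots, we obtain

$$\frac{dH_k}{dt}\le\gamma_k\delta^2\Big(-\frac{H_k}{6\Gamma}+4b\,p^3\beta^4E_k\Big),$$

which is (4). ∎

**End of the proof of Theorem 1.** By Lemma 1(a) and (3), at all times and for every initial state,

$$H_k\le\max\log(1/\pi_k)\le b\,(\log(2qN)+\beta)\le A\le N.$$

Put $t_0=N^{4p}/p$. Since $\gamma_k\ge N^{-4(p-1)}$ and $6\Gamma p\le A\le N$, we have $\gamma_k\delta^2t_0/(6\Gamma)\ge N$.

We show by induction that $E_k\le(A+2)^k\delta^2$ for all $t\ge kt_0$. This is clear for $k=0$. If it holds for $k$, then (4) and Gronwall's lemma give, for $t\ge(k+1)t_0$,

$$H_k\le Ne^{-N}+A(A+2)^k\delta^2\le\delta^2+A(A+2)^k\delta^2.$$

Hence $E_{k+1}=E_k+H_k\le(A+2)^{k+1}\delta^2$.

Taking $k=p$ and using (3), we get $\mathrm{KL}(\rho\,\|\,\pi)\le\delta$ in each $(J-1)$-box, for all $t\ge N^{4p}$. By Pinsker's inequality, the total variation distance in each box is at most $\sqrt\delta\le\varepsilon/4$.

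The oscillation of the part of $\bar U$ belonging to a box is at most the number of slots in that box. Summing over the boxes and using Lemma 2,

$$\mathbb E\,U(x_t)=\mathbb E\,\bar U(\omega(t))\le\pi(\bar U)+\varepsilon n/4\le\min U+\varepsilon n.$$

The number of iterations follows from (2). For $p=\lceil\log_2(1/\varepsilon)\rceil$, we have $\varepsilon^{-\chi_p}\le2\varepsilon^{-(d-1)}$, which gives the last assertion. ∎

### 5.6 Proof: back to point processes

Put $B=2^{3^dm}$, $\varepsilon'=\varepsilon/(3mB^2)$ and $q=\lceil\theta^{-1}\log(1/\varepsilon')\rceil$. The procedure of Theorem 2 is the following.

1. Take the grid model with $n=m|K|$ slots. Fill the dictionary of each slot of cell $i$ with $q$ independent draws from $\nu_i$.
2. Let $\tilde U$ be the energy of fillings obtained by replacing $\varphi$ with $\min(\varphi,B)$. Run Algorithm B on $\tilde U/(2B^2)$, with accuracy $\varepsilon'$, until time $N^{4p}$.
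3. As long as the output contains a subset $\mathbf y$ with $\varphi(\mathbf y)=+\infty$, delete one object of $\mathbf y$.

**Proof of Theorem 2.** A slot belongs to at most $B$ cliques, so $\tilde U/(2B^2)$ satisfies Condition 2. A deletion in step 3 removes one term equal to $B$ and at most $B$ other terms, each at least $-1$. It therefore does not increase $\tilde U$. At the end, $U=\tilde U$. Theorem 1, applied conditionally on the dictionaries, gives

$$\mathbb E\,U(\mathbf x)\le\mathbb E\min\tilde U+2B^2\varepsilon'n.$$

Let $E$ be attainable, with sets $V_1,\dots,V_r$. At most $m$ of these sets lie in any cell, so we can assign them to distinct slots of their cells. The dictionary of the slot assigned to $V_j$ misses $V_j$ with probability at most $(1-\theta)^q\le\varepsilon'$.

Fill that slot with an element of $V_j$ when there is one, and leave all other slots empty. This filling is obtained from a configuration of energy at most $E$ by deleting one object for each missed set. Each deletion costs at most $B$. Hence $\mathbb E\min\tilde U\le E+B\varepsilon'n$, and

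$$\mathbb E\,U(\mathbf x)\le E+3B^2\varepsilon'n=E+\varepsilon|K|.$$

Let $E$ decrease to $U_\theta$. The bound on the iterations follows from $\log(8q/\varepsilon')\le C\log(2/(\varepsilon\theta))$. ∎

## 6 Optimality of the exponent

We use the randomized Gap Exponential Time Hypothesis [8, 17], in its bounded occurrence form.

**Hypothesis (Gap-ETH).** *There are constants $\eta>0$ and $D\ge3$ with the following property. Consider 3-CNF formulas with $h$ clauses, in which each variable occurs at most $D$ times. No bounded error randomized algorithm running in time $2^{o(h)}$ distinguishes the satisfiable ones from those in which every assignment violates at least $\eta h$ clauses.*

The next statement is a $d$-dimensional version of the argument of Marx [18].

**Proposition 2.** *Assume Gap-ETH and let $d\ge2$. There is an $m$ such that no algorithm achieves $\mathbb E\,U\le\min U+\varepsilon n$ in time $n^{O(1)}\exp(o(\varepsilon^{-(d-1)}))$ on all grid models satisfying Condition 2, even with $q=1$.*

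**Proof.** With $q=1$, a slot is a bit. Given a formula, take a $(d-1)$-dimensional grid of side $\ell_0=\lceil(3h)^{1/(d-1)}\rceil$. Place the variables at distinct sites of one copy of this grid, and the clauses at distinct sites of another copy.

The incidence graph between variables and clauses is bipartite, with degrees at most $D$. It is thus a union of $D$ matchings, and each of them extends to a permutation of the grid. Any such permutation is a product of at most $2d\ell_0$ rounds of disjoint exchanges between neighbors [3].

Use the last coordinate as the index of the round. Each occurrence of a variable becomes a path of touching cells from that variable to its clause, and each cell carries at most $D$ paths. Everything fits in a cube of side $O(\ell_0)$.

Give one bit to each variable, and one bit to each path in each cell that it visits. Then $m=D+1$ slots per cell suffice. Charge $1/D$ for each of the following:

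- a path whose first bit differs from the bit of its variable,
- two consecutive bits of a path that differ,
- a clause violated by the last bits of its paths.

Condition 2 holds. If the formula is satisfiable, then $\min U=0$. In the other case, each clause violated by the variable bits causes a charge at that clause or on one of its own paths. Thus $\min U\ge\eta h/D$.

Take $\varepsilon=\eta h/(4Dn)$. By Markov's inequality, an algorithm with this accuracy distinguishes the two cases with probability at least $3/4$. Since $n\asymp h^{d/(d-1)}$, we have $\varepsilon^{-(d-1)}\asymp h$. The running time would be $2^{o(h)}$, a contradiction. ∎

## Conclusion

Better local kernels cannot bring cooling from a uniform reference law below the power $d$ of $1/\varepsilon$. A fixed field of temperatures and update rates, combined with gradual births and deaths, reaches the power $d-1$ up to logarithms, for every energy satisfying Condition 1. Under Gap-ETH, no algorithm has a smaller power. The reference measure enters the logarithm of the running time only through $\log(1/\theta)$.

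Three questions remain open. We do not know whether $\chi_p$ is the best power for Algorithm B over all fields with $p\ge2$ temperatures. We do not know whether ordinary births and deaths can replace the gradual ones. Finally, it remains to be tested whether two or three temperatures, with moderately separated rates, help on real images.

## References

[1] D. Alberici, N. Macris and E. Mingione. On the convergence to the non-equilibrium steady state of a Langevin dynamics with widely separated time scales and different temperatures. *Ann. Henri Poincaré*, 2024.

[2] A. E. Allahverdyan and Th. M. Nieuwenhuizen. Steady adiabatic state: its thermodynamics, entropy production, energy dissipation, and violation of Onsager relations. *Phys. Rev. E*, 62, 2000.

[3] N. Alon, F. R. K. Chung and R. L. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.*, 7, 1994.

[4] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41, 1994.

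[5] Z. Chen, D. Mikulincer, D. Reichman and A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554, 2023.

[6] P. Contucci, J. Kurchan and E. Mingione. Equilibrium and dynamics of a multi-bath Sherrington–Kirkpatrick model. *J. Phys. A*, 52, 2019.

[7] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 6, 1996.

[8] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC Report* TR16-128, 2016.

[9] B. Doerr, A. Rajabi and C. Witt. Simulated annealing is a polynomial-time approximation scheme for the minimum spanning tree problem. arXiv:2204.02097, 2022.

[10] C. J. Geyer and J. Møller. Simulation procedures and likelihood inference for spatial point processes. *Scand. J. Statist.*, 21, 1994.

[11] P. J. Green. Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika*, 82, 1995.

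[12] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 13, 1988.

[13] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.

[14] Z. Kato, M. Berthod and J. Zerubia. A hierarchical Markov random field model and multitemperature annealing for parallel image classification. *Graphical Models and Image Processing*, 58, 1996.

[15] R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9, 1980.

[16] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849, 2024.

[17] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[18] D. Marx. On the optimality of planar and geometric approximation schemes. In *FOCS*, 2007.

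[19] E. J. Neves and R. H. Schonmann. Critical droplets and metastability for a Glauber dynamics at very low temperatures. *Comm. Math. Phys.*, 137, 1991.

[20] M. Ortner, X. Descombes and J. Zerubia. Improved RJMCMC point process sampler for object detection on images by simulated annealing. *INRIA Research Report* 4900, 2003.

[21] G. H. Sasaki and B. Hajek. The time complexity of maximum matching by simulated annealing. *J. ACM*, 35, 1988.

[22] W. Shi and E. J. Maginn. Continuous fractional component Monte Carlo: an adaptive biasing method for open system atomistic simulations. *J. Chem. Theory Comput.*, 3, 2007.

[23] R. S. Stoica, P. Gregori and J. Mateu. Simulated annealing and object point processes: tools for analysis of spatial patterns. *Stochastic Process. Appl.*, 115, 2005.
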